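# A Phase Transition in the Worst-Case Panel Length for Recovering Latent Dual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many periods are needed, in the worst case, to recover a latent network on $N$ units with reinforcing intensity $\rho_1>0$ and displacement intensity $\rho_2<0$, where $|\rho_1+\rho_2|<1$. The panel is Gaussian and serially independent. The networks are uniformly stable, with bounded in-degree, bounded outcome variances and links bounded away from zero. Provided these fixed bounds are not too tight, the answer turns on the gross intensity $s=\rho_1+|\rho_2|$. The minimax panel length is of order $\log N$ if $s\le1$, and of order $N\log N$ if $s>1$. The latter order already suffices without sparsity or stability. If the absolute row sums of the multiplier are bounded by a sufficiently large $K$, the length above the threshold is of order $\min\{e^{\Theta(K)},N\}\log N$. Below the threshold its order does not depend on $K$.

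## 1. Introduction

The case for estimating a large network from a short panel rests on sparsity. If each unit responds to only a few others, experience with sparse regression suggests that the number of periods need only grow with the logarithm of the number of units. In a simultaneous system, however, the regressors are equilibrium outcomes. The network itself determines how well their effects can be told apart.

We study this issue in the dual-network model of Juodis, Kapetanios and Sarafidis (2026), henceforth JKS:
$$
y_{i,t}=\eta_i+\beta_i x_{i,t}+\rho_1\sum_{j\ne i}w_{1,i,j}y_{j,t}+\rho_2\sum_{j\ne i}w_{2,i,j}y_{j,t}+\varepsilon_{i,t},\qquad i\le N,\ t\le T. \tag{1}
$$
The latent matrices $W_1$ and $W_2$ are non-negative and row-normalised, and have disjoint supports. The intensities satisfy $\rho_1>0>\rho_2$. We call
$$
s=\rho_1+|\rho_2|
$$
the *gross intensity* of the interaction matrix $A=\rho_1W_1+\rho_2W_2$.

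With a single channel whose rows all sum to one, the gross intensity equals the spectral radius, so stability forces $s<1$. With two opposing channels, a stable system can have $s>1$. The application in JKS reports $\widehat\rho_1=0.715$ and $\widehat\rho_2=-0.606$, together with a spectral radius of $0.861$. Their simulations use $s=0.9$. We ask whether a sparse, stable dual network can still be recovered from a short panel once $s$ exceeds one.

Earlier work either excludes this region or conditions on the strength of the instruments. De Paula, Rasul and Souza (2025) establish identification for fixed $N$ when absolute row sums are below one. JKS prove exact recovery by stepwise instrumental-variable (IV) screening, under relevance and dominance conditions on population moments. The error bounds of Gautier and Rose (2011), applied to networks by Rose (2018), depend on sensitivities of the instrument–regressor moment matrix. Chernozhukov, Huang and Wang (2021) use related identification conditions. Weak identification of peer effects is studied by Hayes and Levin (2024), Wang and Jadbabaie (2025) and Canen and Chadha (2026), in each case with an observed network.

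Logarithmic sample sizes are known to be optimal in neighbouring problems. Examples are Gaussian graphical models, without any bound on the condition number (Misra, Vuffray and Lokhov, 2020), and weakly coupled Hawkes networks (Linkerhägner et al., 2026). Oh, Han and Park (2026) obtain minimax results for recovering the strongly connected components of cyclic non-Gaussian models and the links between them. For Ising models, sample size grows exponentially with interaction strength (Santhanam and Wainwright, 2012), but remains logarithmic in $N$ at fixed strength and degree.

The present paper shows that model (1) behaves differently. We consider Gaussian, serially independent panels with $|\rho_1+\rho_2|<1$. The networks have bounded in-degree, links bounded away from zero, spectral radius bounded away from one, and bounded outcome variances. Let $K$ bound the absolute row sums of $(I-A)^{-1}$, with $K=\infty$ allowed. When these bounds are loose enough in the sense of Theorem 3.1, the minimax number of periods for exact recovery is of order
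$$
\log N\quad\text{if } s\le1,\qquad\qquad \min\{e^{\Theta(K)},N\}\log N\quad\text{if } s>1 .
$$
Thus, for every $s>1$, there are sparse and stable dual networks among which no procedure can reliably discriminate with $T=O(N)$ periods.

The case $s\le1$ is elementary and serves as a benchmark. The case $s>1$ rests on three results.

First, we construct stable dual networks in which feedback drives the outcomes of two dominant units to within $O(N^{-1/2})$ of each other, although all shocks are independent. Links to the two units are then nearly indistinguishable.

Second, we prove that bounded row sums of the multiplier imply instrument relevance for every row-sparse network, with no condition on columns. The loss is exponential in $K$, and the construction shows that this is unavoidable.

Third, we show that indirect least squares recovers every link from order $N\log N$ periods, under arbitrary cross-sectional error correlation and without sparsity or stability. To our knowledge, neither the transition at $s=1$ nor the exponential dependence on $K$ has been established before.

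Section 2 introduces the notation and two estimators. Section 3 states the results. Section 4 discusses their implications and limits, and Section 5 concludes. All proofs are in Appendix A.

## 2. Model and estimation

### 2.1 Network representation

Let $A=(\alpha_{i,j})$ have rows $\alpha_i'$, and put
$$
B=\operatorname{diag}(\beta_1,\dots,\beta_N),\qquad L=I-A,\qquad M=L^{-1}.
$$
Model (1) becomes
$$
Ly_t=\eta+Bx_t+\varepsilon_t,\qquad y_t=M(\eta+Bx_t+\varepsilon_t). \tag{2}
$$
The link set of unit $i$ is $\mathcal S_i=\{j:\alpha_{i,j}\ne0\}$. *Exact recovery* means finding the sign, in $\{-1,0,1\}$, of every entry of $A$. This identifies the supports of both channels.

For a vector, $\|\cdot\|_p$ is the $\ell_p$ norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, $\|\cdot\|_2$ is the spectral norm, and $r(\cdot)$ is the spectral radius. We repeatedly use the inequality $\|Q'v\|_1\le\|Q\|_\infty\|v\|_1$. The coordinate vectors are $e_j$, and $\mathbf 1$ is a vector of ones.

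Instrument relevance is measured by
$$
\kappa_q(A)=\min\{\|M'\delta\|_\infty:\ \|\delta\|_1=1,\ \delta\text{ has at most } q\text{ nonzero entries}\}.
$$
This is a population, exactly sparse version of the sensitivities in Gautier and Rose (2011). It is small when some sparse combination $\delta'y_t$ responds little to each individual covariate.

### 2.2 Two estimators

The *sparse IV estimator* $\widehat A$ works one equation at a time. It uses a bound $k$ on the in-degree and a bound $\Lambda$ on the error variances. For equation $i$, consider the residuals
$$
u_t(a,\gamma)=y_{i,t}-a'y_t-\gamma x_{i,t},
$$
where $a_i=0$ and $a$ has at most $k$ nonzero entries. Let $(\widehat\alpha_i,\widehat\beta_i)$ solve
$$
\min_{a,\gamma}\ \max_{j\le N}\big|\widehat{\operatorname{cov}}\{u(a,\gamma),x_j\}\big|\quad\text{subject to}\quad \widehat{\operatorname{var}}\{u(a,\gamma)\}\le2\Lambda . \tag{3}
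$$
Sample moments are centred and use the divisor $T-1$. For each support, (3) is a convex problem over a compact set of centred residual vectors. If no pair is feasible, set $\widehat\alpha_i=0$.

The *indirect least squares estimator* $\widetilde A$ uses the whole system. Let $\widehat\Pi$ be the $N\times N$ slope matrix from regressing $y_t$ on $x_t$ and an intercept. Set
$$
\widehat H=\widehat\Pi^{-1},\qquad \widetilde\alpha_{i,j}=-\widehat H_{i,j}/\widehat H_{i,i}\quad(j\ne i),\qquad \widetilde\alpha_{i,i}=0, \tag{4}
$$
with $\widetilde A=0$ if these quantities are undefined.

## 3. Theoretical Results

### 3.1 Assumptions

**Assumption 1.** The pairs $(x_t,\varepsilon_t)$ are independent over $t$, with $x_t\sim\mathcal N(\mu,\Gamma)$ independent of $\varepsilon_t\sim\mathcal N(0,\Sigma)$. For a constant $\Lambda\ge1$ and all $i$,
$$
\Gamma_{i,i}\le\Lambda,\qquad \|\Gamma^{-1}\|_\infty\le\Lambda,\qquad \Sigma_{i,i}\le\Lambda,\qquad \Lambda^{-1}\le|\beta_i|\le\Lambda .
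$$

**Assumption 2.** We have $A=\rho_1W_1+\rho_2W_2$, where $W_1$ and $W_2$ are non-negative, have zero diagonals and disjoint supports, and each of their nonzero rows sums to one. Each row of $A$ has at most $k$ nonzero entries, all at least $b$ in absolute value.

**Assumption 3.** We have $r(A)\le\bar r<1$, $\max_i\operatorname{var}(y_{i,t})\le\bar V$ and $\|M\|_\infty\le K$.

The parameters $\eta,\mu,B,\Gamma,\Sigma$ are unknown. Error correlations are unrestricted, so common factors are allowed. For a suitable $\Lambda$, the condition on $\Gamma$ covers geometrically decaying correlations and any fixed equicorrelation in $[0,1)$.

We hold $\rho_1,\rho_2,\Lambda,k,b,\bar r,\bar V$ fixed and let $N$ and $K$ vary. Let $T^*(N,K)$ be the smallest $T$ for which some estimator achieves exact recovery with probability at least $2/3$ under every model satisfying Assumptions 1–3.

### 3.2 Exact Network Recovery

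**Theorem 3.1.** *Let $\rho_1>0>\rho_2$ and $|\rho_1+\rho_2|<1$. There are constants $b_0>0$, $r_0<1$, $V_0$ and $K_0$, depending only on $(\rho_1,\rho_2)$, with the following property. Fix $\Lambda\ge1$, $k\ge6$, $0<b\le b_0$, $r_0\le\bar r<1$ and $\bar V\ge V_0$. Then there are $c,C>0$ such that, for all $N\ge28$ and all $K\in[K_0,\infty]$:*

*(i) if $s\le1$, then*
$$
c\log N\le T^*(N,K)\le C\log N;
$$

*(ii) if $s>1$, then*
$$
c\min\{e^{cK},N\}\log N\le T^*(N,K)\le C\min\{e^{CK},N\}\log N .
$$

*The upper bounds are attained, with success probability at least $1-3/N$, by thresholding (3) or (4) at $b/2$.*

For $s>1$, the minimax length is therefore of exact order $N\log N$ when the multiplier is unrestricted. The same holds as soon as $K$ exceeds a fixed multiple of $\log N$. The boundary $s=1$ belongs to the logarithmic regime.

The condition $|\rho_1+\rho_2|<1$ holds whenever both intensities are below one in absolute value. It is necessary for stability when both channels are active in every row, since then $A\mathbf 1=(\rho_1+\rho_2)\mathbf 1$.

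### 3.3 Least Favourable Dual Networks

For $s>1$ we may take
$$
b_0=\frac{\min\{\rho_1,|\rho_2|\}\min\{1,s-1\}}{2s},\qquad r_0=\max\Big\{|\rho_1+\rho_2|,\ \frac1s,\ 1-\frac1s\Big\}. \tag{5}
$$

**Proposition 3.1.** *Let $s>1$ and $|\rho_1+\rho_2|<1$. For every integer $m\ge2$, with $n=3\cdot2^{m-1}$, there is a dual network on $2n+2$ units such that:*

*(i) Assumption 2 holds with $k=6$ and $b=b_0$, both channels are active in every row, and $r(A)\le r_0$;*

*(ii) every row of $M$ has $\ell_2$ norm at most $C_0$ and $\ell_1$ norm at most $C_0m$, where $C_0$ depends only on $(\rho_1,\rho_2)$;*

*(iii) two units $h^+$ and $h^-$ satisfy*
$$
\|M'(e_{h^+}-e_{h^-})\|_2^2=\frac{2}{(s-1)^2n}.
$$

The network consists of the dominant pair $h^\pm$ and $n$ pairs of followers. Let $w\in\mathbb R^n$ collect the outcome gaps within follower pairs, and let $w_h$ be the gap within the dominant pair. Let $u$ collect the followers' gaps in $\eta+Bx_t+\varepsilon_t$. The links are arranged so that
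$$
w=Pw+(s-1)w_h\mathbf 1+u,
$$
where $P$ is sparse and doubly stochastic. One unit of gross intensity is spent on $P$, and the remaining $s-1$ on the dominant pair.

Averaging over followers eliminates $w$ and gives $w_h=-\bar u/(s-1)$, where $\bar u$ is the mean of $u$. The dominant units' own shocks have dropped out of their gap, because the followers offset them completely. This is the principle of integral control (Francis and Wonham, 1976). Its implications for causal ordering are discussed by Desai, Parimi and Singh (2026).

The follower subsystem has an eigenvalue of one, and the dominant pair stabilises it. This requires negative links: a principal submatrix of a non-negative matrix cannot have a larger spectral radius than the whole matrix.

**Theorem 3.2.** *Let $s>1$, $|\rho_1+\rho_2|<1$ and $N\ge28$, and put $\lambda=\rho_1^2/(s-1)^2$. Suppose it is known that $\eta=\mu=0$ and $B=\Gamma=\Sigma=I$. There is a finite family $\mathcal A$ of networks, with both channels active in every row, satisfying Assumptions 2 and 3 with*
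$$
k=6,\qquad b=b_0,\qquad \bar r=r_0,\qquad \bar V=V_0,\qquad K=C\log N,
$$
*where $V_0$ and $C$ depend only on $(\rho_1,\rho_2)$, such that every estimator of the link sets obeys*
$$
\min_{A\in\mathcal A}\Pr\big(\widehat{\mathcal S}_i=\mathcal S_i\text{ for all } i\big)\le\frac{20\lambda T/N+\log2}{\log(N/2)},
$$
$$
\max_{A\in\mathcal A}\ \mathrm E\,\#\{i:\widehat{\mathcal S}_i\ne\mathcal S_i\}\ge\frac N4\Big(1-\sqrt{10\lambda T/N}\Big).
$$

The second inequality shows that the difficulty extends beyond exact recovery. If $T=o(N)$, the worst-case expected fraction of units with an incorrect link set is asymptotically at least one quarter.

**Remark 3.1.** Excluding nearly collinear outcomes does not remove the problem. Add independent $\mathcal N(0,I)$ noise to each $y_t$. The result is model (2) with the same $A$ and with unknown error covariance $\Sigma=I+LL'$, whose diagonal is at most $2+s^2$. All eigenvalues of the outcome covariance matrix are now at least one. Independent noise cannot increase Kullback–Leibler divergence, so both inequalities continue to hold.

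### 3.4 Instrument Relevance and the Multiplier

**Theorem 3.3.** *Let $A$ have zero diagonal and $\|A\|_\infty\le s$, and let $I-A$ be invertible with $\|M\|_\infty\le K<\infty$.*

*(i) We have $\kappa_q(A)\ge\{1-(s-1)_+K\}/(2q)$. In particular, $\kappa_q(A)\ge1/(2q)$ when $s\le1$.*

*(ii) If every row of $A$ has at most $q-1$ nonzero entries, then*
$$
\kappa_q(A)\ge(1+s)^{-1}(2q^2)^{-2(1+s)K}.
$$

*(iii) If the absolute column sums of $A$ are at most $D$, then $\kappa_q(A)\ge1/\{q(1+D)\}$.*

Part (ii) is the substantive statement. A bound on row sums appears to permit a row of $M$ with $N$ entries of order $1/N$, in which case every individual instrument would be weak. The theorem shows that such a row cannot occur when $M^{-1}$ is row-sparse with bounded entries. Proposition 3.1 shows that it can occur once the row sums of $M$ reach order $\log N$.

Related results on inverses of sparse matrices include Demko, Moss and Smith (1984) and, for networks, Ata, Belloni and Candogan (2018). Part (ii) requires no bound on out-degrees, column sums or the spectral condition number. Its proof uses a logarithmic cutoff of the kind introduced by Kalton and Peck (1979).

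### 3.5 Estimation Error

**Theorem 3.4.** *Suppose Assumption 1 holds, $N\ge5$, $A$ has zero diagonal and $I-A$ is invertible.*

*(i) Let $\|A\|_\infty\le s$ and let each row have at most $k$ nonzero entries. There is $C=C(\Lambda,k,s)$ such that, if $T\ge C\log N$, then with probability at least $1-1/N$,*
$$
\max_i\|\widehat\alpha_i-\alpha_i\|_1\le\frac{C}{\kappa_{2k+1}(A)}\sqrt{\frac{\log N}{T}} .
$$

*(ii) Let $\max_{i,j}|\alpha_{i,j}|\le s$. There is $C=C(\Lambda,s)$ such that, if $T\ge CN\log N$, then with probability at least $1-3/N$,*
$$
\max_{i,j}|\widetilde\alpha_{i,j}-\alpha_{i,j}|\le C\sqrt{\frac{N\log N}{T}} .
$$

Part (ii) covers dense and unstable networks. Hence, above the threshold and with $K$ unrestricted, sparsity and stability do not reduce the order of the minimax panel length.

With a common factor in the errors, the perturbation that must be inverted in part (ii) can have spectral norm of order $N/\sqrt T$. A norm-based expansion would then require $T\gtrsim N^2$. The proof instead controls powers of the perturbation along fixed vectors.

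## 4. Extensions and discussions

### 4.1 Implications for IV Screening

Under thin tails, the growth condition in JKS permits $T$ to be a power of $\log N$. Theorem 3.2 does not contradict their result. Their Assumption 3 requires the partial fitted value of each candidate to have variance bounded away from zero. In our networks, once $h^+$ has been selected, that variance is $O(1/N)$ for candidate $h^-$, whatever instruments are used. For $s>1$, this relevance condition therefore cannot be deduced from sparsity, strong links, stability and bounded moments.

The simulation intensities in JKS lie below the threshold. Their mean-group estimates give $s=1.321$, and (5) then gives $r_0\approx0.757$ and $b_0\approx0.074$. So there are least favourable networks with those intensities and a smaller spectral radius than the reported $0.861$. This does not show that the estimated corporate network is wrong. It shows that the spectral radius cannot certify that a short panel is informative enough.

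Theorems 3.3 and 3.4 give three restrictions that do secure the logarithmic rate. Under Assumptions 1 and 2 and invertibility of $I-A$, it suffices that $s\le1$, or that the multiplier has bounded absolute row sums, or that $A$ has bounded absolute column sums.

### 4.2 Scope of the Theory

The results are worst-case statements. The least favourable networks are tuned so that feedback among followers has gain exactly one, and we make no claim about a typical network with $s>1$. The constants in the lower bound deteriorate as $s\downarrow1$, in line with Theorem 3.3(i).

The upper bounds are proved for a static model with one covariate per unit and Gaussian, serially independent data. The lower bounds carry over to any larger model class that contains this one. We do not determine the best constant in the exponent $e^{\Theta(K)}$, or the smallest in-degree at which the transition occurs.

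## 5. Concluding Remarks

A displacement channel allows a row-normalised network to be stable while its gross intensity exceeds one. In the class studied here, crossing that value raises the worst-case panel length from order $\log N$ to order $N\log N$. Bounding the row sums of the multiplier restores the logarithmic rate, at a cost exponential in the bound. Applications of dual-network models should therefore report the gross intensity and the multiplier's row sums alongside the spectral radius.

## Appendix A: Proofs

### A.1 Standard inequalities

We use the following published results.

**(F1)** Let $d\le\nu$ and $z>0$. With probability at least $1-2e^{-z^2/2}$, all singular values of a $\nu\times d$ standard Gaussian matrix lie within $\sqrt d+z$ of $\sqrt\nu$ (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** We have $\Pr(\chi^2_d>5d)\le e^{-d}$ (Laurent and Massart, 2000, Lemma 1).

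**(F3)** For laws $\mathbb P_0,\dots,\mathbb P_R$ with $R\ge2$, any test among $\mathbb P_1,\dots,\mathbb P_R$ has average success probability at most
$$
\frac{\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\log2}{\log R}.
$$
For a test between two laws, the error probabilities sum to at least $1-\sqrt{\mathrm{KL}/2}$. These follow from the inequalities of Fano and Pinsker (Tsybakov, 2009, Chapter 2).

### A.2 A logarithmic cutoff

For $\tau,\theta>0$, define
$$
\phi(z)=\min\big\{1,\max\{0,\,1+\theta\log(z/\tau)\}\big\}\quad(z>0),\qquad f(t)=t\,\phi(|t|),\quad f(0)=0 .
$$
Then $f(t)=t$ for $|t|\ge\tau$, and $f(t)=0$ for $|t|\le\tau e^{-1/\theta}$. Also $|\phi(z)-\phi(z')|\le\theta|\log(z/z')|$. We apply $f$ entrywise to vectors and matrices. The scalar inequalities in the next proof follow Kalton and Peck (1979).

**Lemma A.1.** *If $\|M\|_\infty\le K$, $\|a\|_1=1$ and $a$ has at most $q$ nonzero entries, then*
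$$
\|f(M'a)-f(M)'a\|_1\le\theta K\log(2q^2).
$$

*Proof.* For $u,w>0$,
$$
|f(u+w)-f(u)-f(w)|\le\theta\Big(u\log\frac{u+w}{u}+w\log\frac{u+w}{w}\Big)\le\theta(u+w)\log2 .
$$
Since $f$ is odd, the corresponding bound holds when both numbers are negative. If their signs differ and $|u|\ge|w|$, apply the bound to $u+w$ and $-w$, whose sum is $u$. Thus, for all real $u,w$,
$$
|f(u+w)-f(u)-f(w)|\le\theta(|u|+|w|)\log2 .
$$
Add $q$ numbers in pairs over $\lceil\log_2q\rceil$ rounds. Their total absolute value does not increase from one round to the next, so
$$
\Big|f\Big(\sum_jt_j\Big)-\sum_jf(t_j)\Big|\le\theta\log(2q)\sum_j|t_j| .
$$
Take $t_j=a_jM_{j,l}$ and sum over $l$. The total is at most $\theta K\log(2q)$.

Next, for $a_j\ne0$,
$$
|f(a_jM_{j,l})-a_jf(M_{j,l})|\le\theta\,|a_j|\log(1/|a_j|)\,|M_{j,l}| .
$$
The sum over $j$ and $l$ is at most $\theta K\log q$, because a distribution on $q$ points has entropy at most $\log q$. Adding the two bounds proves the lemma. ∎

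### A.3 Inverting a Gaussian perturbation

The next proof uses the standard device of revealing a Gaussian matrix along adaptively chosen directions, as in Bolthausen (2014).

**Lemma A.2.** *Let $\Xi=\Omega^{1/2}Z\Psi^{1/2}$, where $Z$ is an $N\times N$ standard Gaussian matrix and $N\ge5$. Suppose $\Omega$ is positive semidefinite with $\Omega_{i,i}\le\vartheta$, and $\Psi$ is positive definite with $\|\Psi\|_2\le\psi$. Put $d=\lceil3\log N\rceil$ and $\omega=(5d\vartheta\psi)^{1/2}$, and assume $\omega\sqrt N\le1/2$. For fixed vectors $z_1,\dots,z_N$, with probability at least $1-2/N$, the matrix $I+\Xi$ is invertible and*
$$
\|(I+\Xi)^{-1}z_j-z_j\|_\infty\le4\omega\|z_j\|_2\qquad\text{for all } j .
$$

*Proof.* Note that $d\le N$. Fix $z\ne0$. We construct $p_1,\dots,p_d$, orthonormal for the inner product $u'\Psi w$. Take $p_1$ proportional to $z$. Obtain $p_{l+1}$ by orthonormalising $\Xi p_l$ against $p_1,\dots,p_l$. If $\Xi p_l$ lies in their span, use instead the first coordinate vector outside that span. By induction, $\Xi^{l-1}z\in\operatorname{span}(p_1,\dots,p_l)$ for $l\le d$.

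The vectors $o_l=\Psi^{1/2}p_l$ are orthonormal in the usual sense, and $o_{l+1}$ is a function of $Zo_1,\dots,Zo_l$. Conditionally on these images, $Z$ restricted to the orthogonal complement of $o_1,\dots,o_l$ is still standard Gaussian. Hence $\Xi p_1,\dots,\Xi p_d$ are independent $\mathcal N(0,\Omega)$ vectors.

By (F2), with probability at least $1-Ne^{-d}$ we have $\sum_{l\le d}(\Xi p_l)_i^2\le5d\vartheta$ for every $i$. On this event, the Cauchy–Schwarz inequality gives, for all $w\in\operatorname{span}(p_1,\dots,p_d)$,
$$
\|\Xi w\|_\infty\le(5d\vartheta\,w'\Psi w)^{1/2}\le\omega\|w\|_2,\qquad \|\Xi w\|_2\le\tfrac12\|w\|_2 .
$$
Therefore, for $1\le l\le d$,
$$
\|\Xi^lz\|_2\le2^{-l}\|z\|_2,\qquad \|\Xi^lz\|_\infty\le2^{1-l}\omega\|z\|_2 . \tag{A.1}
$$

By a union bound, (A.1) holds for all of $z_1,\dots,z_N,e_1,\dots,e_N$ with probability at least $1-2N^2e^{-d}\ge1-2/N$. Applied to the coordinate vectors, it yields $\|\Xi^d\|_\infty\le N2^{-d}\le1/2$. Thus
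$$
I-(-\Xi)^d=(I+\Xi)\sum_{l=0}^{d-1}(-\Xi)^l
$$
has an inverse of $\|\cdot\|_\infty$ norm at most two. So $I+\Xi$ is invertible, and
$$
(I+\Xi)^{-1}-I=\{I-(-\Xi)^d\}^{-1}\sum_{l=1}^d(-\Xi)^l .
$$
Apply this identity to $z_j$ and use (A.1). ∎

### A.4 The follower network

We use the random walk on a Kautz graph. Fix $m\ge2$. The states are the $n=3\cdot2^{m-1}$ words $a=(a_1,\dots,a_m)$ over three letters in which adjacent letters differ. From $a$, the walk moves with probability $1/2$ to each word $(a_2,\dots,a_m,z)$ with $z\ne a_m$. Let $P$ be its transition matrix and let $J=\mathbf 1\mathbf 1'/n$.

**Lemma A.3.** *The matrix $P$ is doubly stochastic with zero diagonal, and $r(P-J)\le1/2$. The series $G=\sum_{j\ge0}(P^j-J)$ converges, and $(I-P)G=I-J$. Each row of $G$ has $\ell_2$ norm at most $4$ and $\ell_1$ norm at most $2m+2$.*

*Proof.* Every word has two predecessors, and each move changes the last letter. So $P$ is doubly stochastic with zero diagonal.

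For $j\le m-1$, each row of $P^j$ is uniform on $2^j$ words. The corresponding row of $P^j-J$ has $\ell_1$ norm at most $2$. Its $\ell_2$ norm is at most $2^{-j/2}$, since centring does not increase that norm.

Successive last letters form a Markov chain on three states. Its $l$-step transition probability from $z$ to $z'$ is $\frac13+(-\frac12)^l(1\{z=z'\}-\frac13)$. After $m-1+l$ moves from $a$, the first letter has the $l$-step law started at $a_m$. Given that letter, the rest of the word is uniform over its $2^{m-1}$ continuations. Hence
$$
P^{m-1+l}-J=(-\tfrac12)^l(P^{m-1}-J),\qquad l\ge0 .
$$
Since $(P-J)^j=P^j-J$ for $j\ge1$, this gives $r(P-J)\le1/2$ and convergence of the series. Telescoping gives $(I-P)G=I-J$. Finally, the rows of $G$ have $\ell_2$ norm at most $\sum_{j\ge0}2^{-j/2}<4$, and $\ell_1$ norm at most $2(m-1)+\sum_{l\ge0}2^{1-l}=2m+2$. ∎

### A.5 Peripheral units

Set $\eta=\mu=0$ and $B=\Gamma=\Sigma=I$. Take a stable dual network on at most $N/2$ units, called the *core*, and three distinct core units $h^+,h^-,j_0$. The remaining $R\ge N/2$ units are *peripheral*. For $\sigma\in\{+,-\}^R$, let peripheral unit $i$ obey
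$$
y_{i,t}=\rho_1y_{h^{\sigma_i},t}+\rho_2y_{j_0,t}+x_{i,t}+\varepsilon_{i,t}.
$$
No unit responds to a peripheral unit. Denote the resulting network by $A_\sigma$, and put $V=\operatorname{var}(y_{h^+,t}-y_{h^-,t})$.

**Lemma A.4.** *Each $A_\sigma$ has the same spectral radius as the core. For $p=1,2$, each peripheral row of its multiplier has $\ell_p$ norm at most $1+s\nu_p$, where $\nu_p$ is the largest $\ell_p$ norm of a row of the core multiplier. Every estimator satisfies*
$$
\min_\sigma\Pr\nolimits_\sigma(\widehat{\mathcal S}_i=\mathcal S_i\text{ for all } i)\le\frac{T\rho_1^2V/2+\log2}{\log R}, \tag{A.2}
$$
$$
\max_\sigma\mathrm E_\sigma\#\{i:\widehat{\mathcal S}_i\ne\mathcal S_i\}\ge\frac R2\Big(1-\frac{\rho_1\sqrt{TV}}{2}\Big). \tag{A.3}
$$

*Proof.* The matrix $A_\sigma$ is block triangular with a zero peripheral diagonal block. Peripheral row $i$ of the multiplier is $e_i'$, plus $\rho_1$ times row $h^{\sigma_i}$, plus $\rho_2$ times row $j_0$. This proves the first two claims.

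The joint law of the covariates and the core outcomes does not depend on $\sigma$. Given these variables, the peripheral outcomes are independent normals with unit variance. If $\sigma$ and $\sigma'$ differ in one coordinate, the conditional means for that unit differ by $\pm\rho_1(y_{h^+,t}-y_{h^-,t})$. Therefore
$$
\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})=T\rho_1^2V/2 .
$$
For (A.2), apply the first part of (F3) to the $R$ vectors with exactly one minus sign, using the all-plus vector as reference. For (A.3), draw $\sigma$ uniformly. Apply the second part of (F3) to each coordinate, conditionally on the others, and sum over coordinates. ∎

### A.6 Proofs of the Main Theorems

**Proof of Proposition 3.1.** Let $g\in\mathbb R^n$ have two nonzero entries, $(s-s^{-2})/2$ and $-(s+s^{-2})/2$. Then $\|g\|_1=s$ and $g'\mathbf 1=-s^{-2}$. Define
$$
U=\begin{pmatrix}P&(s-1)\mathbf 1\\ g'&0\end{pmatrix}.
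$$
This matrix has zero diagonal, at most three nonzero entries per row, and all absolute row sums equal to $s$. Its nonzero entries are at least $\min\{1,s-1\}/2$ in absolute value.

*Spectrum of $U$.* The span of $(\mathbf 1',0)'$ and $e_{n+1}$ is invariant under $U$. On it, $U$ acts as
$$
\begin{pmatrix}1&s-1\\-s^{-2}&0\end{pmatrix},
$$
whose eigenvalues are $1/s$ and $1-1/s$. On the quotient space, $U$ acts as $P$ does on $\mathbb R^n/\operatorname{span}(\mathbf 1)$. By Lemma A.3, those eigenvalues have modulus at most $1/2$. Thus $r(U)=\max\{1/s,1-1/s\}$.

*Multiplier of $U$.* Write $\bar u=\mathbf 1'u/n$. The solution of $(I-U)(w',w_h)'=(u',u_h)'$ is
$$
w_h=-\frac{\bar u}{s-1},\qquad w=Gu+s^2\Big(g'Gu+u_h+\frac{\bar u}{s-1}\Big)\mathbf 1 . \tag{A.4}
$$
Indeed, $(I-P)w=u-\bar u\mathbf 1$ by Lemma A.3, and $g'w=-u_h-\bar u/(s-1)$. Put $C_1=4(1+s^3)+s^3/(s-1)$. By (A.4) and Lemma A.3, the rows of $M_U=(I-U)^{-1}$ have $\ell_2$ norm at most $C_1$ and $\ell_1$ norm at most $C_1m$.

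*The two channels.* We adapt the usual double cover of a signed graph. Write $U=U_+-U_-$, using entrywise positive and negative parts, and set
$$
W_1=\frac1s\begin{pmatrix}U_+&U_-\\U_-&U_+\end{pmatrix},\qquad W_2=\frac1s\begin{pmatrix}U_-&U_+\\U_+&U_-\end{pmatrix}.
$$
These matrices are non-negative, with zero diagonals, disjoint supports and unit row sums. Each row of $A=\rho_1W_1+\rho_2W_2$ has at most six nonzero entries, all at least $b_0$ in absolute value.

Since $\rho_1-\rho_2=s$, the matrix $A$ acts as $U$ on vectors of the form $(z',-z')'$. On vectors of the form $(z',z')'$ it acts as
$$
\bar U=\frac{\rho_1+\rho_2}{s}(U_++U_-),\qquad \|\bar U\|_\infty=|\rho_1+\rho_2|<1 .
$$
Hence $r(A)\le r_0$, which proves (i).

With $\bar M=(I-\bar U)^{-1}$,
$$
M=\frac12\begin{pmatrix}\bar M+M_U&\bar M-M_U\\ \bar M-M_U&\bar M+M_U\end{pmatrix}.
$$
Thus (ii) holds with $C_0=C_1+(1-|\rho_1+\rho_2|)^{-1}$.

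Let $h^+$ and $h^-$ be the two copies of index $n+1$. The difference of their rows in $M$ is $(e_{n+1}'M_U,\,-e_{n+1}'M_U)$. By (A.4), it has $2n$ nonzero entries, each of modulus $1/\{(s-1)n\}$. This proves (iii). ∎

**Proof of Theorem 3.2.** Use the network of Proposition 3.1 as the core in Lemma A.4, and put $C_2=1+sC_0$. Since $x_t+\varepsilon_t\sim\mathcal N(0,2I)$, every $A_\sigma$ satisfies
$$
\max_i\operatorname{var}(y_{i,t})\le V_0:=2C_2^2,\qquad \|M\|_\infty\le C_2m,\qquad V=\frac{4}{(s-1)^2n}. \tag{A.5}
$$
It also satisfies Assumption 2 with $k=6$ and $b=b_0$, has both channels active in every row, and has spectral radius at most $r_0$.

Take $m=m_N$, the largest integer for which $2n+2\le N/2$. Since $N\ge28$, we have $2\le m_N\le\log_2N$. Maximality gives $n>N/8-1/2\ge N/10$, so $\rho_1^2V\le40\lambda/N$. Substitute this and $R\ge N/2$ into (A.2) and (A.3). The second inequality of the theorem is trivial when its right-hand side is negative. ∎

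**Proof of Theorem 3.3.** Let $\delta$ have support $S$, with $|S|\le q$ and $\|\delta\|_1=1$. Put $v=M'\delta$, so that $\delta=v-A'v$ and $(1+s)^{-1}\le\|v\|_1\le K$.

(i) Outside $S$, the vectors $A'v$ and $v$ agree. Hence
$$
\|(A'v)_S\|_1\le s\|v\|_1-\|v_{S^c}\|_1=\|v_S\|_1+(s-1)\|v\|_1 .
$$
It follows that
$$
1\le\|v_S\|_1+\|(A'v)_S\|_1\le2q\|v\|_\infty+(s-1)_+K .
$$

(ii) Use the cutoff of Section A.2 with $\tau=1/(1+s)$. Choose $\theta$ so that
$$
\zeta:=(1+s)\theta K\log(2q^2)<\tfrac12 .
$$
Row $i$ of $L$ has at most $q$ nonzero entries, and its $\ell_1$ norm $\ell_i$ lies in $[1,1+s]$. For $a=L'e_i/\ell_i$ we have $M'a=e_i/\ell_i$, which $f$ leaves unchanged because $1/\ell_i\ge\tau$. Lemma A.1 therefore shows that
$$
F:=Lf(M)-I\quad\text{satisfies}\quad\|F\|_\infty\le\zeta .
$$
Multiplying by $M$ gives $f(M)=M(I+F)$. Hence
$$
\|f(M)'\delta\|_1=\|v+F'v\|_1\ge(1-\zeta)\tau .
$$
Lemma A.1 with $a=\delta$ gives $\|f(v)-f(M)'\delta\|_1\le\zeta\tau$. So $\|f(v)\|_1\ge(1-2\zeta)\tau>0$, and some entry of $v$ exceeds $\tau e^{-1/\theta}$ in absolute value. Letting $\zeta\uparrow1/2$ gives the stated bound.

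(iii) We have $1/q\le\|\delta\|_\infty=\|v-A'v\|_\infty\le(1+D)\|v\|_\infty$. ∎

**Proof of Theorem 3.4.** (i) There are at most $(2N)^{k+3}$ nonempty sets of at most $k+3$ coordinates of $(x_t',y_t')'$. For each set, take a basis of the span of the centred variables that is orthonormal under the population covariance. Apply (F1) with $\nu=T-1$ and $z^2=2(k+4)\log(2N)$, and put
$$
\epsilon=\frac{3(\sqrt{k+3}+z)}{\sqrt{T-1}} .
$$
For $C$ large enough, $\epsilon\le1/2$. With probability at least $1-1/N$, all linear combinations $\xi,\xi'$ of the variables in any one such set then satisfy
$$
|\widehat{\operatorname{cov}}(\xi,\xi')-\operatorname{cov}(\xi,\xi')|\le\epsilon\{\operatorname{var}(\xi)\operatorname{var}(\xi')\}^{1/2}. \tag{A.6}
$$
This bound is uniform over coefficients. Below, population moments are evaluated with the estimated coefficients held fixed.

By (A.6), the true pair $(\alpha_i,\beta_i)$ is feasible in (3), with criterion at most $\epsilon\Lambda$. The selected residual $\widehat u$ has population variance at most $2\Lambda/(1-\epsilon)\le4\Lambda$. Applying (A.6) again,
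$$
\max_j|\operatorname{cov}(\widehat u,x_j)|\le\epsilon\Lambda+2\epsilon\Lambda=3\epsilon\Lambda .
$$
Let $\delta=\alpha_i-\widehat\alpha_i$ and $v=M'\delta$. By (2),
$$
\operatorname{cov}(x_t,\widehat u_t)=\Gamma\{Bv+(\beta_i-\widehat\beta_i)e_i\}.
$$
Assumption 1 gives $|v_j|\le3\epsilon\Lambda^3$ for all $j\ne i$.

To deal with coordinate $i$, set
$$
\delta^\circ=L'(v-v_ie_i)=\delta-v_ie_i+v_i\alpha_i .
$$
This vector has at most $2k+1$ nonzero entries, and $\|M'\delta^\circ\|_\infty\le3\epsilon\Lambda^3$. Since $\delta_i=\alpha_{i,i}=0$, its $i$th entry is $-v_i$. Consequently,
$$
\|\delta\|_1\le\sum_{j\ne i}|\delta^\circ_j|+s|v_i|\le\max\{1,s\}\|\delta^\circ\|_1\le\frac{3\max\{1,s\}\Lambda^3\epsilon}{\kappa_{2k+1}(A)} .
$$
This proves (i).

(ii) Let $X$ be the $T\times N$ matrix of centred covariates, let $\mathcal E$ be the matrix of errors, and put $\Psi=(X'X)^{-1}$. By symmetry, $\|\Gamma^{-1}\|_2\le\|\Gamma^{-1}\|_\infty\le\Lambda$. If $T-1\ge16N$, then (F1) with $z=\sqrt N$ gives
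$$
\|\Psi\|_2\le\psi:=\frac{4\Lambda}{T-1}
$$
with probability at least $1-2e^{-N/2}\ge1-1/N$. Condition on such an $X$.

By (2),
$$
\widehat\Pi=MB(I+\Xi),\qquad \Xi=B^{-1}\mathcal E'X\Psi .
$$
The conditional law of $\Xi$ is that of Lemma A.2, with $\Omega=B^{-1}\Sigma B^{-1}$ and $\vartheta=\Lambda^3$. Here $\omega$ is at most a constant multiple of $\sqrt{\log N/T}$, so $\omega\sqrt N\le1/2$ for $C$ large enough.

Put $H=B^{-1}L$. Its columns have $\ell_2$ norm at most $\Lambda\max\{1,s\}\sqrt N$. Apply Lemma A.2 to these columns. With conditional probability at least $1-2/N$, we have $\widehat H=(I+\Xi)^{-1}H$ and
$$
\epsilon_H:=\max_{i,j}|\widehat H_{i,j}-H_{i,j}|\le4\Lambda\max\{1,s\}\,\omega\sqrt N .
$$
For $C$ large enough, $\epsilon_H\le1/(2\Lambda)$, and hence $|\widehat H_{i,i}|\ge1/(2\Lambda)$. Since $H_{i,j}+\alpha_{i,j}H_{i,i}=0$ for $j\ne i$,
$$
|\widetilde\alpha_{i,j}-\alpha_{i,j}|=\frac{|\widehat H_{i,j}+\alpha_{i,j}\widehat H_{i,i}|}{|\widehat H_{i,i}|}\le2\Lambda(1+s)\epsilon_H .
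$$
This proves (ii). ∎

**Proof of Theorem 3.1.** *Upper bounds.* Assumption 2 implies $\|A\|_\infty\le s$. Thresholding at $b/2$ recovers every sign whenever all entrywise errors are below $b/2$. By Theorem 3.4(i), estimator (3) achieves this with probability at least $1-1/N$ once
$$
T\ge C\max\{1,\kappa_{2k+1}(A)^{-2}\}\log N .
$$
If $s\le1$, Theorem 3.3(i) bounds the right-hand side by a constant multiple of $\log N$, whatever the size of $\|M\|_\infty$.

If $s>1$ and $K<\infty$, Theorem 3.3(ii) with $q=2k+1$ bounds it by $Ce^{CK}\log N$, after enlarging $C$. For every $K$, Theorem 3.4(ii) shows that $CN\log N$ periods suffice for estimator (4), with probability at least $1-3/N$. Use whichever estimator has the smaller requirement.

*Lower bounds.* Since $R\ge N/2\ge8$, we have $\log2\le\frac13\log R$. By (A.2), a success probability of $2/3$ over the networks $A_\sigma$ requires
$$
T\ge\frac{2\log(N/2)}{3\rho_1^2V}. \tag{A.7}
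$$

For $s\le1$, take a core of three isolated units, so that $V=4$. By Lemma A.4, the networks $A_\sigma$ belong to the model class if we set $b_0=\min\{\rho_1,|\rho_2|\}$, $r_0=0$, $V_0=8$ and $K_0=2$. Inequality (A.7) then gives the lower bound in (i).

For $s>1$, take $b_0,r_0$ from (5), $V_0$ from (A.5), and $K_0=2C_2$. Use the core of Proposition 3.1 with
$$
m=\min\{\lfloor K/C_2\rfloor,\ m_N\}\ge2 ,
$$
where $m=m_N$ if $K=\infty$. By the proof of Theorem 3.2, the networks $A_\sigma$ belong to the model class. Moreover, $n\ge\frac1{10}\min\{2^{K/C_2},N\}$. Substituting $V=4/\{(s-1)^2n\}$ into (A.7) yields
$$
T^*(N,K)\ge\frac{(s-1)^2}{60\rho_1^2}\,\min\{2^{K/C_2},N\}\,\log(N/2),
$$
which gives the lower bound in (ii). ∎
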